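# Sharp Rates for Uniform Approximation with Random Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rahimi and Recht proved that $K$ random bounded Lipschitz ridge functions, whose parameters have a finite second moment, approximate a fixed bounded mixture of such functions with uniform error $O(K^{-1/2})$. We show that under the same hypotheses, and with the same sampling distribution, fitted weights achieve $O(K^{-1/2-1/(d+2)})$ in dimension $d$, and that this exponent is optimal. The bound has a universal constant and no logarithmic factor in $K$. One draw serves all targets, and the weights remain of size $O(1/K)$. We also determine the optimal exponent for every polynomial tail of the sampling distribution and for mixing densities in $L_q$, $q>2$.**

## I. Introduction

A random feature model draws its basis functions from a fixed distribution and fits only their weights. The standard uniform guarantee for such models, Theorem 3.2 of Rahimi and Recht [1], makes no use of the fitting. Its proof assigns Monte Carlo weights and so inherits the Monte Carlo rate $K^{-1/2}$. Faster rates are known, but they ask for more: bases adapted to the target, a specially designed sampling scheme, or regularity of the sampling distribution and the mixing density.

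This paper finds the rate that the hypotheses of [1] alone support. It is $K^{-1/2-1/(d+2)}$, and a single draw attains it for all targets at once. The exponent is governed by the tail of the sampling distribution. For $d\ge3$ it improves as the tail gets lighter until it reaches $1/2+1/d$, which no $K$-dimensional space can beat in the worst case. With only two moments, plain sampling loses a power of $K$ against the best subspace, and we show that a simple change of sampling distribution recovers the loss.

## II. Related Work

When the bases may depend on the target, the $K^{-1/2}$ rate of Barron [2] can be improved by exploiting the compactness of the dictionary [3], [4], [5]. For ReLU units, Klusowski and Barron [4] obtain the uniform error $\sqrt{d+\log K}\,K^{-1/2-1/d}$ by stratification. The exponent $1/2+1/(d+2)$ also occurs in their work, for a different reason: it arises when the weights must have equal magnitude.

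For bases drawn without reference to the target, Bach [6] obtains fast rates by sampling from a leverage score distribution. Chen, Long and Wu [7] show by duality that one plain draw approximates a whole ball of mixtures, at rates no faster than $K^{-1/2}$. Faster rates are known for particular bases. These include powers of the ReLU with uniformly distributed parameters, in integral norms [8], [9], and Fourier bases with smooth targets [10]. Such results use structure that a general Lipschitz nonlinearity and a general distribution lack.

The closest result for general Lipschitz nonlinearities is due to Ballarin, Gonon and Grigoryeva [11]. They assume a compact parameter set and a $\beta$-Hölder mixing density, with $\beta\le1$. For iid draws from a density bounded above and below, they prove the $L_2$ rate $K^{-1/2-\beta/(d+1)}$. For the uniform norm they use stratified draws and lose a factor $\sqrt d+\sqrt{\log K}$. On a compact parameter set with $d\ge3$, our Theorem 3.1 gives $K^{-1/2-1/d}$ in the uniform norm, for iid draws from any distribution and all bounded measurable mixing densities.

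Our proofs borrow several ideas. Obtaining weights from a sampling inequality by duality goes back at least to Mhaskar, Narcowich and Ward [12], and is central to [7], [13]. Krieg and Sonnleitner [14] showed, for Sobolev spaces, that iid points need not cost a logarithm. We apply Maurey's sampling argument [15] on many scales, as in entropy estimates for convex hulls [16]. We pass from a random sparse surrogate back to the original function as in the margin bounds of Schapire et al. [17]. Seeking only one-sided estimates follows Mendelson [18]. The new steps are a comparison of all quantiles under an unbounded Lipschitz constant (Lemma 3) and a partition that removes the dimension from the constant (Lemma 4).

## III. Approximation with Fitted Random Features

Let $X\subset\mathbb R^d$ be compact, with $B=\sup_{x\in X}\|x\|>0$ in the Euclidean norm. Let $p$ be a probability measure on $\Theta$, and let $\phi(x;\theta)$ be measurable in $\theta$ with $|\phi|\le1$. We approximate mixtures

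$$f(x)=\int_\Theta a(\theta)\phi(x;\theta)\,p(d\theta)\tag{1}$$

by expansions

$$\hat f(x)=\sum_{k=1}^Kc_k\phi(x;\theta_k),\tag{2}$$

where $\theta_1,\dots,\theta_K$ are drawn iid from $p$. Write $\|a\|_q$ for the norm of $a$ in $L_q(p)$. The class $\mathscr F$ of [1] consists of the mixtures with bounded $a$, and the norm $\|f\|_p$ used there corresponds to $\|a\|_\infty$. Throughout, $0<\delta<1$.

Suppose $\phi(x;w)=\sigma(w'x)$, with $\sigma$ $L$-Lipschitz and $\sigma(0)=0$. For each fixed $f$, [1] gives the bound

$$\|\hat f-f\|_\infty\le\frac{\|a\|_\infty}{\sqrt K}\left(\sqrt{\log\tfrac1\delta}+4LB\sqrt{\mathbb E\|w\|^2}\right)\tag{3}$$

with probability at least $1-\delta$.

Our first theorem needs neither ridge structure nor a second moment. It assumes that, for a measurable $H$ and numbers $\Lambda\ge1$ and $0<s<\infty$,

$$|\phi(x;\theta)-\phi(z;\theta)|\le H(\theta)\frac{\|x-z\|}{B},\qquad p(H>t)\le\left(\frac\Lambda t\right)^s\tag{4}$$

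for all $x,z\in X$, $\theta\in\Theta$ and $t>0$.

**Theorem 3.1:** Assume (4), let $2<q\le\infty$, and put

$$\rho=\frac{1/2-1/q}{1/s+1/d}.$$

Suppose $\rho\ne1$. With probability at least $1-\delta$, every mixture (1) with $a\in L_q(p)$ has an expansion (2) satisfying

$$\|\hat f-f\|_\infty\le C_{d,s,q}\|a\|_q\left[\frac{(\Lambda K^{-1/d})^{\min(1,\rho)}}{\sqrt K}+\left(\frac{\log(2/\delta)}K\right)^{1-1/q}\right]\tag{5}$$

and $\|c\|_{\ell_q}\le4\|a\|_qK^{1/q-1}$. If $\rho=1$, the same holds with the first term multiplied by $(\log eK)^{1-1/q}$.

For ridge functions with a second moment, the constant can be made independent of the dimension. This is our main result.

**Theorem 3.2:** Let $\phi(x;\theta)=\sigma(w'x+b)$ with $\theta=(w,b)$, where $\sigma$ is $L$-Lipschitz and $|\sigma|\le1$. Let $\Lambda\ge\max\{1,LB\sqrt{\mathbb E\|w\|^2}\}$. With probability at least $1-\delta$, every mixture (1) with bounded $a$ has an expansion (2) satisfying

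$$\|\hat f-f\|_\infty\le C\|a\|_\infty\left(\frac{\Lambda^{d/(d+2)}}{K^{1/2+1/(d+2)}}+\frac{\log(2/\delta)}K\right)\tag{6}$$

and $\max_k|c_k|\le8\|a\|_\infty/K$. Here $C$ is a universal constant.

The first term in (6) is smaller than $\Lambda/\sqrt K$ by the factor $(\Lambda^2K)^{1/(d+2)}$. The confidence term is essentially the square of the one in (3). Since zero weights already give error at most $\|a\|_\infty$, the theorem implies (3) up to a universal constant for all $d$, $K$ and $\delta\le1/2$. Suitable weights are obtained by minimizing the convex function $\|\hat f-f\|_\infty$ over the stated box. We have not tried to make $C$ small.

The rates cannot be improved, even with unrestricted weights, a target fixed before the draw, and the weaker $L_2$ norm.

**Theorem 3.3:** Let $0<s<\infty$, $2<q\le\infty$ and $1\le\Lambda\le K^{1/d}$, and give $X=[-\pi,\pi]^d$ the uniform probability measure. There are a number $L\in(0,1)$, a distribution $p$ with $\mathbb E(LB\|w\|)^s\le\Lambda^s$, and a mixture $f$ of the bases $L\sin(w'x)$ with $\|a\|_q=1$ such that, with probability at least $1/2$, every expansion (2) satisfies

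$$\|\hat f-f\|_\infty\ge\|\hat f-f\|_{L_2(X)}\ge\frac1{72d}\cdot\frac{(\Lambda K^{-1/d})^{\min(1,\rho)}}{\sqrt K}.\tag{7}$$

For $s=2$ and $q=\infty$ we have $\rho=d/(d+2)$. In the stated range, (7) therefore matches the leading term of (6) in both $K$ and $\Lambda$, up to a factor $O(d)$. It also matches the leading term of (5) unless $\rho=1$, where a logarithmic gap remains. All three theorems are proved in the Appendix.

## IV. Relationship to Optimally Chosen Bases

One draw serves all targets, so the natural competitor is the best $K$-dimensional space of functions. The following proposition, also proved in the Appendix, limits what any such space can do.

**Proposition 4.1:** For all $d$ and $K$ there are bases $L\sin(w'x)$ on $X=[-\pi,\pi]^d$ and a distribution with $LB\|w\|\le1$ that have the following property. For every $K$-dimensional space $V\subset C(X)$, some mixture with $\|a\|_\infty\le1$ lies at uniform distance at least $K^{-1/2-1/d}/(36d)$ from $V$.

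Let $d\ge3$ and $q=\infty$. By Theorem 3.1, plain sampling reaches this order when $s>2d/(d-2)$. By Theorem 3.3, it can fall short by a power of $K$ when $s<2d/(d-2)$, which includes $s=2$. Drawing the rapidly varying bases more often removes the loss.

**Theorem 4.2:** Let $d\ge3$. Assume the Lipschitz condition in (4), with $H\ge1$ and $Z=\int H\,dp<\infty$. Draw the $\theta_k$ iid from $\tilde p=Hp/Z$. With probability at least $1-\delta$, every mixture (1) with bounded $a$ has an expansion (2) satisfying

$$\|\hat f-f\|_\infty\le C_dZ\|a\|_\infty\left(K^{-1/2-1/d}+\frac{\log(2/\delta)}K\right).$$

To see this, write $f=\int(Za)(\phi/H)\,d\tilde p$. The bases $\phi/H$ are bounded by one and satisfy (4) with $\Lambda=1$ for every $s$. Apply Theorem 3.1 with $q=\infty$ and $s=7$, for which $\rho>1$, and absorb $1/H(\theta_k)$ into $c_k$.

The mixtures with $a\in L_2(p)$ form the Reproducing Kernel Hilbert Space studied in [1]. On its unit ball the worst-case error of plain sampling is at least of order $K^{-1/2}$, as noted in the proof of Theorem 3.3. Thus $q>2$ is exactly the range in which the Monte Carlo exponent can be improved in general.

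## V. Examples

We illustrate the results for bounded mixing densities and fixed $\delta$.

*a) Random Fourier Bases:* Take $\phi(x;\theta)=\cos(w'x+b)$. For the Gaussian kernel, $w\sim\mathcal N(0,2\gamma I)$, so Theorem 3.2 applies with $\Lambda=\max\{1,B\sqrt{2\gamma d}\}$. For the Laplacian kernel $\exp(-\gamma\|x-z\|_1)$, the coordinates of $w$ are Cauchy and (3) gives nothing. Theorem 3.1 applies with $s=1$ and yields $O(K^{-1/2-1/(2d+2)})$.

*b) Random Harmonics:* On $[-\pi,\pi]^d$ take the bases $\frac12\sin(w'x)$, with $p(w)\propto\|w\|^{-d-s}$ on $\{1,2,\dots\}^d$ and $1/s+1/d>1/2$. Theorem 3.1 gives $O(K^{-1/2-s/(2d+2s)})$. The Appendix shows that the single target $a\equiv1$ has error of this order with probability at least $1/2$, for all large $K$. When $s>2$ the second moment is finite, and as $s\downarrow2$ the exponent tends to $1/2+1/(d+2)$. So the exponent in Theorem 3.2 is optimal even among problems that do not vary with $K$.

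*c) Low-Dimensional Inputs:* The proofs of Theorems 3.1 and 3.2 use the dimension only through the bounds $|X_\ell|\le2^{\ell d}$ on the nets defined below. Any real $d\ge1$ for which these hold may replace the ambient dimension. For instance, if $X$ lies in an affine subspace of dimension $d_0\ge1$, then (6) holds with $d_0$ in place of $d$, and the sampler need not know the subspace.

## Appendix

### a) Notation and standard tools

Rescale so that $B=1$. Replace $H$ by $\max(H,1)$, which preserves (4) because $\Lambda\ge1$. Write $p\psi=\int\psi\,dp$ and $p_K\psi=K^{-1}\sum_k\psi(\theta_k)$. Set

$$\eta=\frac1s+\frac1d,\qquad\zeta=\frac12-\frac1q,\qquad\frac1r=1-\frac1q,\qquad N=(\Lambda^sK)^{d/(d+s)}.$$

Then $N\ge1$, $\rho=\zeta/\eta$ and $(N/K)^\eta=\Lambda K^{-1/d}$. We use four facts.

**(F1)** For $\psi:\Theta\to[0,1]$ and $y>0$, each of the inequalities

$$p\psi\le2p_K\psi+2y/K,\qquad p_K\psi\le2p\psi+y/K$$

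holds with probability at least $1-e^{-y}$. This is Markov's inequality for $\exp(\mp Kp_K\psi)$, using $e^{-\psi}\le1-\psi/2$ and $e^\psi\le1+2\psi$.

**(F2)** Let $\varepsilon_k$ be independent random signs, and put $\mathcal R(\Psi)=\mathbb E\sup_{\psi\in\Psi}\sum_k\varepsilon_k\psi(\theta_k)$. Symmetrization gives $\mathbb E\sup_\Psi K(p\psi-p_K\psi)\le2\mathcal R(\Psi)$. For bounded $T\subset\mathbb R^K$ and $L$-Lipschitz functions $\chi_k$,

$$\mathbb E\sup_{t\in T}\sum_k\varepsilon_k\chi_k(t_k)\le L\,\mathbb E\sup_{t\in T}\sum_k\varepsilon_kt_k.$$

If $\chi_k(0)=0$, the same holds with absolute values around both sums and $2L$ in place of $L$. See [19, Theorem 4.12] and [20, Chapter 26].

**(F3)** Let $\Psi$ be a countable class of $[0,1]$-valued functions with variances at most $v$, and let $Y=\sup_\Psi K(p\psi-p_K\psi)$. By Bousquet's inequality [21], with probability at least $1-e^{-y}$,

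$$Y\le\mathbb EY+\sqrt{2y(Kv+2\mathbb EY)}+y/3\le2\mathbb EY+Kv/2+3y.$$

**(F4)** The number of vectors in $\mathbb Z^M$ with $\ell_1$ norm at most $m$ is

$$\sum_j2^j\binom Mj\binom mj\le2^{\min(M,m)}\binom{M+m}m.$$

If $0<\mu\le\nu$, $\min(M,m)\le\mu$ and $\max(M,m)\le\nu$, this is at most $(4e\nu/\mu)^\mu$.

### b) Reduction to a sampling inequality

Let $G$ be the set of finite sums $g(\theta)=\sum_i\lambda_i\phi(x_i;\theta)$ with $x_i\in X$ and $\sum_i|\lambda_i|\le1$. Every $g\in G$ satisfies $|g|\le1$. By (4), $G$ is separable in the norm $\sup_\theta|g|/H$, so the suprema below can be restricted to countable sets.

**Lemma 1:** Suppose the sample satisfies

$$\|g\|_{L_r(p)}\le A\|g\|_{L_r(p_K)}+\epsilon\qquad\text{for all }g\in G.\tag{8}$$

Then every mixture with $\|a\|_q\le1$ has an expansion with $\|c\|_{\ell_q}\le AK^{-1/r}$ and $\|\hat f-f\|_\infty\le\epsilon$.

*Proof:* We have $\|f-\hat f\|_\infty=\sup_{g\in G}[p(ag)-\sum_kc_kg(\theta_k)]$. The bracket is affine in $c$ and in the vector $(p(ag),g(\theta_1),\dots,g(\theta_K))$. The admissible $c$ form a compact convex set, and these vectors form a convex set. By the minimax theorem and Hölder's inequality,

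$$\min_c\|f-\hat f\|_\infty=\sup_{g\in G}\left[p(ag)-A\|g\|_{L_r(p_K)}\right]\le\epsilon.\qquad\blacksquare$$

### c) Sparse surrogates

For $\ell\ge0$, let $X_\ell$ be a maximal subset of $X$ with pairwise distances greater than $2^{2-\ell}$. Every point of $X$ is within $2^{2-\ell}$ of $X_\ell$. We have $|X_0|=1$, and comparing volumes gives $|X_\ell|\le(1+2^{\ell-1})^d\le2^{\ell d}$ for $\ell\ge1$.

For $\ell\ge1$, give each $z\in X_\ell$ a parent $z^-\in X_{\ell-1}$ within distance $2^{3-\ell}$, and put $e_{\ell,z}=\phi(z;\cdot)-\phi(z^-;\cdot)$. Put $e_{0,z}=\phi(z;\cdot)$.

Fix $J\ge0$ and $g=\sum_i\lambda_i\phi(x_i;\cdot)\in G$, and choose $z_i\in X_J$ within $2^{2-J}$ of $x_i$. Telescoping along the ancestors of each $z_i$ gives

$$g=\sum_{\ell=0}^J\sum_{z\in X_\ell}\lambda_{\ell,z}e_{\ell,z}+R,\qquad R=\sum_i\lambda_i\big(\phi(x_i;\cdot)-\phi(z_i;\cdot)\big),\tag{9}$$

where $\sum_z|\lambda_{\ell,z}|\le1$ for each $\ell$. Since $\min(2,8t)\le8t^\kappa$ for $0<\kappa\le1$, and $H\ge1$,

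$$|e_{\ell,z}|\le8(2^{-\ell}H)^\kappa,\qquad|R|\le8(2^{-J}H)^\kappa.\tag{10}$$

Given an integer $n\ge1$, let $\ell_0=\lfloor d^{-1}\log_2n\rfloor$, so that $2^{\ell_0d}\le n$ and $2^{-\ell_0}\le2n^{-1/d}$. For $0\le j\le\ell_0$ set $m_{\ell_0-j}=8^jn$, and note that $|X_{\ell_0-j}|\le2^{-j}n$. Call an integer array $(k_{\ell,z})$ *admissible* if $\sum_z|k_{\ell,z}|\le m_\ell$ on each level. By (F4), the logarithm of the number of admissible arrays on the levels $\ell\le\ell_0$ is at most

$$n\sum_{j\ge0}2^{-j}\log(4e\cdot16^j)\le11n.\tag{11}$$

**Lemma 2:** Let $0<\kappa\le1$, $n\ge1$ and $\beta_n=100\kappa^{-1/2}n^{-1/2-\kappa/d}$. There is a deterministic family $\mathcal N_n$ of at most $\exp(20nd/\kappa^2)$ functions with the following property. For each $g\in G$ there is a random $\tilde g\in\mathcal N_n$ such that, for all $\theta$ and $t>0$,

$$\Pr_{\tilde g}\big[|g(\theta)-\tilde g(\theta)|>t\big]\le3\exp\left(-\frac{t^2}{\beta_n^2H(\theta)^{2\kappa}}\right).\tag{12}$$

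*Proof:* For $j\ge1$ set $m_{\ell_0+j}=\lfloor2^{-\kappa j}n\rfloor$, and let $J\ge\ell_0$ be the last level with $m_J\ge1$. Let $\mathcal N_n$ consist of the functions $\sum_{\ell\le J}\sum_z(k_{\ell,z}/m_\ell)e_{\ell,z}$ with admissible arrays. By (F4), the levels above $\ell_0$ add at most

$$n\sum_{j\ge1}2^{-\kappa j}\log\big(4e\cdot2^{j(d+1)}\big)\le4nd\sum_{j\ge1}j2^{-\kappa j}\le\frac{4nd}{(\kappa\log2)^2}\le\frac{9nd}{\kappa^2}$$

to (11). This proves the bound on $|\mathcal N_n|$.

Decompose $g$ as in (9). On level $\ell$, average $m_\ell$ independent copies of the random function that equals $\operatorname{sgn}(\lambda_{\ell,z})e_{\ell,z}$ with probability $|\lambda_{\ell,z}|$, and zero with the remaining probability. Let $\tilde g$ be the sum of these averages, drawn independently across levels. Then $\tilde g\in\mathcal N_n$ and $\mathbb E\tilde g=g-R$.

Fix $\theta$ and put $v=H(\theta)^\kappa n^{-1/2-\kappa/d}$. By (10) and Hoeffding's inequality, $\Pr[|\tilde g-\mathbb E\tilde g|>t]\le2e^{-t^2/(2V)}$ at $\theta$, where

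$$V=\sum_{\ell\le J}\frac{64(2^{-\ell}H)^{2\kappa}}{m_\ell}\le256v^2\Big(\sum_{j\ge0}2^{-j}+2\sum_{j\ge1}2^{-\kappa j}\Big)\le\frac{1280v^2}\kappa.$$

The choice of $J$ gives $2^{-\kappa(J+1-\ell_0)}<1/n$, so $|R(\theta)|\le32v$ by (10).

Write $t=100u\kappa^{-1/2}v$, so that the right side of (12) is $3e^{-u^2}$. For $u\le1$ this exceeds one. For $u>1$ we have $t-32v\ge68u\kappa^{-1/2}v$, and (12) follows because $68^2>2560$. $\blacksquare$

### d) Comparison of quantiles

For $u>0$ let $g^*(u)=\inf\{t\ge0:p(|g|>t)\le u\}$, and define $g_K^*$ in the same way from $p_K$. These functions are nonincreasing and vanish for $u\ge1$. On $(0,1)$ they have the same distributions as $|g|$ under $p$ and $p_K$, respectively.

**Lemma 3:** Assume (4). Let $0<\kappa\le1$ and $D=\log(3K^2/\delta)$. With probability at least $1-\delta$, for all $g\in G$ and $u>0$,

$$g^*(u)\le g_K^*(u/4)+\frac1K+\mathbf 1\Big\{u<\frac{16D}K\Big\}+C_{s,\kappa}\Big(\frac d{uK}\Big)^{1/2}\Big(\frac{Nd}{uK}\Big)^{\kappa\eta}.\tag{13}$$

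The constant depends only on $s$ and $\kappa$.

*Proof:* For $1\le n\le K$ define

$$\tau_n=\beta_n\left(3\,\Gamma\Big(1+\frac s{2\kappa}\Big)\frac{\Lambda^sK}n\right)^{\kappa/s}=C'_{s,\kappa}\,n^{-1/2}(N/n)^{\kappa\eta}.$$

Let $\omega_n(\theta)$ be the minimum of one and the right side of (12) at $t=\tau_n$. If $\xi$ is a standard exponential variable independent of $\theta\sim p$, then (4) gives

$$p\omega_n\le3\Pr\left[H>\Big(\frac{\tau_n}{\beta_n\sqrt\xi}\Big)^{1/\kappa}\right]\le3\Lambda^s\Big(\frac{\beta_n}{\tau_n}\Big)^{s/\kappa}\mathbb E\,\xi^{s/(2\kappa)}=\frac nK.$$

Put $y_n=20nd/\kappa^2+D$. By (F1) and a union bound, with probability at least $1-\delta$ the inequalities

$$p(|h|>t+\tau_n)\le2p_K(|h|>t+\tau_n)+\frac{2y_n}K,\qquad p_K\omega_n\le\frac{2n+y_n}K\tag{14}$$

hold for all $n\le K$, $h\in\mathcal N_n$ and $t\in\{0,1/K,\dots,1\}$. Fix a sample for which they hold.

Let $g\in G$. By Lemma 2, at every $\theta$,

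$$\mathbf 1\{|g|>t+2\tau_n\}-\omega_n\le\Pr_{\tilde g}\big[|\tilde g|>t+\tau_n\big]\le\mathbf 1\{|g|>t\}+\omega_n.$$

Integrate the left inequality against $p$ and the right one against $p_K$. Joining them by (14), averaged over $h=\tilde g$, yields

$$p(|g|>t+2\tau_n)\le2p_K(|g|>t)+\frac{5n+4y_n}K\le2p_K(|g|>t)+\frac{85nd/\kappa^2+4D}K.\tag{15}$$

Inequality (13) is trivial if $u\ge1$ or $u<16D/K$. It is also trivial if $uK<340d/\kappa^2$, since its last term then exceeds one for a suitable constant. Here we use $N\ge1$ and $\kappa\eta\le1+1/s$.

In the remaining case take $n=\lfloor\kappa^2uK/(340d)\rfloor$, and let $t$ be $g_K^*(u/4)$ rounded up to a multiple of $1/K$. The right side of (15) is at most $u/2+u/4+u/4$. Hence $g^*(u)\le t+2\tau_n$, and (13) follows from $n\ge\kappa^2uK/(680d)$. $\blacksquare$

### e) Proof of Theorem 3.1

Apply Lemma 3 with $\kappa=1$ and with $\kappa_0=\min\{1,\zeta/(2\eta)\}$, each with failure probability $\delta/2$. Use the smaller bound at each $u$, and take norms in $L_r(0,1)$. In the last term substitute $u=vN/K$ and use $1/r=1/2+\zeta$. For all $g\in G$ this gives

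$$\|g\|_{L_r(p)}\le4\|g\|_{L_r(p_K)}+\frac1K+\Big(\frac{16\log(6K^2/\delta)}K\Big)^{1/r}+\frac{C}{\sqrt K}\Big(\frac NK\Big)^\zeta I^{1/r},$$

where $C$ depends on $d,s,q$ and

$$I=\int_0^{K/N}\min\big\{v^{r(\zeta-\eta)},\,v^{r(\zeta-\kappa_0\eta)}\big\}\frac{dv}v.$$

The second exponent is positive, so there are three cases.

- If $\zeta<\eta$, then $I\le C$.
- If $\zeta=\eta$, then $I\le C\log eK$.
- If $\zeta>\eta$, then $I\le C(K/N)^{r(\zeta-\eta)}$.

Since $(N/K)^{\min(\zeta,\eta)}=(\Lambda K^{-1/d})^{\min(1,\rho)}$, these give the first term of (5). That term also absorbs $(\log(eK)/K)^{1/r}$, because $\Lambda\ge1$ and $1/2+\rho/d<1/r$. Lemma 1 with $A=4$ completes the proof. $\blacksquare$

### f) Proof of Theorem 3.2

By Chebyshev's inequality, (4) holds with $s=2$ and $H=\max(1,L\|w\|)$. Here $N=(\Lambda^2K)^{d/(d+2)}$, and the first term in (6) is $\sqrt N/K$. Integrating (13) over all $u$ would introduce powers of $d$. We therefore use it only for the largest values of $|g|$, and treat the rest with the following lemma.

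**Lemma 4:** For each integer $n\ge1$ there is a deterministic partition of $G$ into at most $e^{14n}$ sets $G'$, each with $\mathcal R(G')\le52\Lambda\sqrt K\,n^{-1/d}$.

*Proof:* For each $g$ fix a decomposition (9) with $J=\ell_0$. Let $k_{\ell,z}$ be $m_\ell\lambda_{\ell,z}$ rounded toward zero. For $z\in X_{\ell_0}$ let $k'_z=\lfloor n\sum_{i:z_i=z}|\lambda_i|\rfloor$. Partition $G$ according to the pair $(k,k')$. By (11) and (F4), there are at most $e^{11n}(4e)^n\le e^{14n}$ parts.

Within one part,

$$g=g_0+\sum_{\ell,z}\nu_{\ell,z}e_{\ell,z}+R,\qquad|\nu_{\ell,z}|\le1/m_\ell,$$

where $g_0$ is a fixed function and contributes nothing to $\mathcal R$. Since $\|e_{\ell,z}\|_{L_2(p)}\le8\Lambda2^{-\ell}$, the middle sum contributes at most

$$\sum_{\ell\le\ell_0}\frac{|X_\ell|}{m_\ell}\,8\Lambda2^{-\ell}\sqrt K\le8\Lambda2^{-\ell_0}\sqrt K\sum_{j\ge0}8^{-j}\le10\Lambda2^{-\ell_0}\sqrt K.$$

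For the remainder, $|\sum_k\varepsilon_kR(\theta_k)|\le\sum_zn^{-1}(k'_z+1)W_z$, where

$$W_z=\sup_{\|x-z\|\le2^{2-\ell_0}}\Big|\sum_k\varepsilon_k\big(\sigma(w_k'x+b_k)-\sigma(w_k'z+b_k)\big)\Big|.$$

Apply (F2) conditionally on the sample, with $t_k=w_k'(x-z)$. This gives

$$\mathbb EW_z\le2L\cdot2^{2-\ell_0}\,\mathbb E\Big\|\sum_k\varepsilon_kw_k\Big\|\le8\Lambda2^{-\ell_0}\sqrt K.$$

The coefficients $n^{-1}(k'_z+1)$ are the same throughout the part and sum to at most two. Thus $\mathcal R(G')\le26\Lambda2^{-\ell_0}\sqrt K$, and $2^{-\ell_0}\le2n^{-1/d}$ proves the lemma. $\blacksquare$

Take $n=\lceil N/d^3\rceil$. Since $\Lambda\sqrt K=N^{1/2+1/d}$ and $d^{3/d}\le4$, every part satisfies

$$\mathcal R(G')\le\Delta:=208\sqrt N.$$

Put $y=14n+\log(2K^2/\delta)$ and $u_1=14y/K$.

*Small values.* Fix a part $G'$, a level $t\in\{1/K,\dots,1\}$ and $j\in\{1,\dots,K\}$. Consider the functions $\psi=\min(|g|/t,1)$ with $g\in G'$ and $p\psi\le j/K$, ignoring empty classes. Their variances are at most $j/K$, and (F2) gives $\mathbb EY\le2\Delta/t$ for the supremum $Y$ in (F3).

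With probability at least $1-\delta/2$, (F3) holds for all of these at most $K^2e^{14n}$ classes. Each $\psi$ belongs to a class with $j\le Kp\psi+1$, so

$$K(p\psi-p_K\psi)\le4\Delta/t+(Kp\psi+1)/2+3y.$$

Rearranging and using $y\ge1$, we obtain for all $g\in G$ and all these $t$

$$p\min(|g|,t)\le2p_K|g|+8\Delta/K+u_1t/2.\tag{16}$$

This also holds for $t=0$.

Given $g$, let $t$ be $g^*(u_1)$ rounded down to a multiple of $1/K$. Then $g^*\ge t$ on $(0,u_1]$, so $p\min(|g|,t)\ge u_1t$. The last term of (16) can therefore be absorbed on the left:

$$p\min(|g|,t)\le4p_K|g|+16\Delta/K.\tag{17}$$

*Large values.* Put $u_2=196N/(d^3K)$. Then $0\le u_1-u_2\le(196+14\log(2K^2/\delta))/K$. We have $g^*\le t+1/K$ on $[u_1,\infty)$ and $g^*\le1$ everywhere. Hence

$$p(|g|-t)_+\le\int_0^{u_2}g^*(u)\,du+\frac{197+14\log(2K^2/\delta)}K.\tag{18}$$

Apply Lemma 3 with $s=2$, $\kappa=1/6$ and failure probability $\delta/2$. Its constant is now universal, and $\kappa\eta\le1/4$. For $u\le u_2$ we have $Nd/(uK)\ge1/196$, so the exponent $\kappa\eta$ in (13) may be replaced by $1/4$ at the cost of a universal factor. Moreover,

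$$\int_0^{u_2}\Big(\frac d{uK}\Big)^{1/2}\Big(\frac{Nd}{uK}\Big)^{1/4}du=\frac{4d^{3/4}N^{1/4}(u_2K)^{1/4}}K=4\sqrt{14}\,\frac{\sqrt N}K.$$

The powers of $d$ cancel. Integrating (13) therefore gives

$$\int_0^{u_2}g^*(u)\,du\le4p_K|g|+\frac{1+16\log(6K^2/\delta)+C\sqrt N}K.\tag{19}$$

*Conclusion.* Combine (17), (18) and (19). Since $N\ge K^{1/3}$, we have $\log K\le6\sqrt N$. With probability at least $1-\delta$, it follows that

$$p|g|\le8p_K|g|+C\,\frac{\sqrt N+\log(2/\delta)}K\qquad\text{for all }g\in G,$$

with $C$ universal. Lemma 1 with $q=\infty$, $r=1$ and $A=8$ proves the theorem. $\blacksquare$

### g) Proof of Theorem 3.3

We return to the original scale, where $B=\pi\sqrt d$. For an integer $n\ge1$, choose a set $\Omega_n$ of $n$ vectors in $\{1,\dots,\lceil n^{1/d}\rceil\}^d$. Each satisfies $B\|w\|\le2\pi d\,n^{1/d}$. The functions $\sin(w'x)$, $w\in\Omega_n$, are orthogonal in $L_2(X)$ and have squared norm $1/2$.

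For $n\le K$, let $p$ give mass $1/(4K)$ to each point of $\Omega_n$ and the remaining mass to $w=0$. Put

$$L=\frac{\min\{1,(N/n)^\eta\}}{2\pi d},\qquad a=(4K/n)^{1/q}\,\mathbf 1_{\Omega_n}.$$

Then $\|a\|_q=1$, and

$$\big(\mathbb E(LB\|w\|)^s\big)^{1/s}\le2\pi dL\,n^{1/d}(n/K)^{1/s}=2\pi dL\,\Lambda(n/N)^\eta\le\Lambda.$$

The expected number of draws in $\Omega_n$ is $n/4$. By Markov's inequality, with probability at least $1/2$, at least $n/2$ points of $\Omega_n$ are never drawn. On this event, orthogonality shows that for all weights

$$\|\hat f-f\|_{L_2(X)}\ge\Big(\frac{4K}n\Big)^{1/q}\frac L{4K}\cdot\frac{\sqrt n}2\ge\frac L{8\sqrt K}\Big(\frac nK\Big)^\zeta.\tag{20}$$

The assumption on $\Lambda$ gives $1\le N\le K$. Take $n=\lfloor N\rfloor\ge N/2$ if $\rho\le1$, and $n=K$ if $\rho>1$. In both cases (20) implies (7), since $16\pi\sqrt2<72$. $\blacksquare$

Inequality (20) is also valid for $q=2$. With $n=1$ it gives the lower bound $1/(16\pi d\sqrt K)$ mentioned in Section IV.

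In Example b), for large $K$ there are $n\ge cK^{d/(d+s)}$ frequencies with $c/K\le p(w)\le1/(4K)$, where $c>0$ depends only on $d$ and $s$. By the same argument, at least half of them are missed with probability at least $1/2$. The error for $a\equiv1$ is then at least a constant times $\sqrt n/K$, which is at least a constant times $K^{-1/2-s/(2d+2s)}$.

### h) Proof of Proposition 4.1

Let $n=2K$, let $p$ be uniform on $\Omega_n$, and put $L=n^{-1/d}/(2\pi d)$. By Bessel's inequality, the squared $L_2$ distances of the $n$ sinusoids from $V$ sum to at least $(n-K)/2$. Choose the values $a(w)$ as independent random signs. The mean squared $L_2$ distance of $f$ from $V$ is then at least

$$(L/n)^2(n-K)/2=L^2/(8K).$$

Some choice of signs therefore has distance at least $L/\sqrt{8K}\ge K^{-1/2-1/d}/(36d)$. $\blacksquare$
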